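# Energy-Constrained Online Scheduling for Satellite-Terrestrial Networks: When Frequency Scaling Brings Regret Below √T

Claude

*Autonomous unpublished manuscript*

**Abstract**—A satellite sends tasks to ground stations (GSs) whose transmission latencies must be learned, subject to time-averaged energy budgets. The cumulative regret bound of Gao et al. for this problem remains of order at least $\sqrt T$ even with $T$ offline observations per GS. We propose a scheme, TRER, for i.i.d. slot states of unknown law and strictly feasible budgets. Its expected cumulative overspending is $O(\log T)$, and its regret is at most an explicit learning term plus a control term. The control term is $O(\sqrt T)$ on every network. It is $O(\log^2T)$ when the optimal loads avoid the thresholds set by the satellite budget and the frequency limits. For identical GSs, when neither the satellite budget nor the minimum frequency can bind, we match the learning term by a lower bound for every history profile, up to a logarithm. If, in addition, all tasks need the same cycles per bit and the maximum frequency is of order $T^{1/4}$ or more, the minimax regret with $H\le T$ observations per GS is $\sqrt{T/(H+\sqrt T)}$, up to a factor $\log^2T$. Up to logarithms, this is $T^{1/4}$ without history and constant at $H=T$.

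**Index Terms**—Satellite-terrestrial integrated networks, task scheduling, frequency scaling, offline history, minimax regret.

## 1 Introduction

A low Earth orbit satellite that collects observation data must choose a visible GS for each task. That GS must then choose a CPU frequency. Gao et al. [1] modeled these decisions as a constrained bandit problem with offline history. Their scheme, TRDBL, has time-averaged regret

$$O\Big(1/V+1/T+\sqrt{(\log T)/(T+H_{\min})}\Big)$$

and virtual queue backlogs $O(V)$. Here $V$ is a tuning parameter and $H_{\min}$ is the smallest number of offline observations of a GS.

This bound treats the energy budgets only as an obstacle, but they also make learning easier. A GS with a fixed budget must slow down when it receives more work, so its latency is convex in its load. A small estimation error then moves only a small amount of traffic.

Three challenges arise in using this fact. *First*, the curvature disappears at the maximum frequency, and tasks with different cycle counts create further flat directions. *Second*, a lightly loaded GS is rarely observed, and such GSs can determine the worst case. *Third*, the tradeoff between $T/V$ and $V$ hides any gain below $\sqrt T$, so a different controller is needed.

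Our contributions are as follows. The upper bounds assume i.i.d. slot states and strictly feasible budgets.

- **Algorithm Design:** TRER (Task scheduling and Resource allocation by Exchangeable Re-solving) has no tuning parameter. It needs neither the horizon nor the traffic law. Its expected overspending is $O(\log T)$ (Theorem 1).
- **Regret Analysis:** Theorem 2 bounds the regret by a learning term $\Psi$ and a control term $\Phi$. Up to constants and the argument of the logarithm, $\Psi$ never exceeds the learning term of [1], and it can be polynomially smaller.
- **Lower Bounds:** Theorem 3 shows that $\Psi$ is tight up to a logarithm for identical GSs, when the satellite budget and minimum frequency cannot bind. Theorem 4 shows that a binding satellite budget can force regret plus overspending of order $\sqrt{T/\log T}$.
- **Value of History:** In the setting of Theorem 3, with equal cycles per bit and a wide frequency range, the minimax regret is $T^{1/4}$ up to logarithms. History starts to reduce it at $H\approx\sqrt T$ (Corollary 1).

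Section 2 reviews earlier work and Section 3 states the model. Section 4 presents TRER, Section 5 gives its guarantees, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Works Based on Online Control:** TRDBL combines Lyapunov optimization [2] with the constrained bandit method of Li et al. [3]. Under strict feasibility, Liu et al. [4] obtain $\tilde O(\sqrt T)$ regret and zero violation after an initial period. Ben Yahmed [5] obtains logarithmic regret on finite non-degenerate instances, with $\tilde O(\sqrt T)$ violation. That work also learns the costs, which are observed in our model.

**Works Based on Offline History:** Shivaswamy and Joachims [6] introduced the history-aided confidence bounds used in [1]. Cheung and Lyu [7] and Sentenac et al. [8] give nearly tight minimax rates for arbitrary history sizes without constraints. With a fixed number of arms and $H$ observations each, the rate is $T/\sqrt{T+H}$. Bu et al. [9] study phase transitions in the value of offline data for pricing.

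**Works Based on Curvature:** Berthet and Perchet [10] prove polylogarithmic regret for smooth, strongly convex functions of the allocation. Their constants diverge as the optimum approaches the boundary. Related fast rates are known for regularized bandits [11], [12]. Theorem 2(b) is an analogue of these results. Theorem 2(a) also covers optima near the boundary and flat directions.

**Novelty of This Work:** The new results are the rate $\Psi$, its lower bound, and a controller that can preserve this rate without knowing the traffic law. Several ingredients are borrowed:

- Convexity of speed scaling goes back to Yao et al. [13].
- Solving a sample problem that includes the current request is due to Kesselheim et al. [14].
- Square-root regularizers are standard in bandits [15], as is the use of pessimism to require coverage of only the optimal policy [16].
- Theorem 4 adapts the degenerate instances of the multi-secretary problem [17] to constraints in expectation.

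TABLE 1. Cumulative guarantees, with $H$ observations per GS and network constants suppressed

| Work | Regret | Constraint guarantee |
|---|---|---|
| TRDBL [1] | $\tilde O(T/V+T/\sqrt{T+H})$ | Backlog $O(V)$ |
| [4] | $\tilde O(\sqrt T)$ | Eventually zero violation |
| [7], [8] | $\tilde\Theta(T/\sqrt{T+H})$ | No constraints |
| TRER, general case | $O(\Psi+\Phi)$ | Overspending $O(\log T)$ |
| TRER, setting of Corollary 1 | $\tilde\Theta\big(\sqrt{T/(H+\sqrt T)}\big)$ | No overspending |

## 3 System Model

### 3.1 Basic Model

We use the model of [1], with one satellite and $M$ GSs. At the start of slot $t=0,1,\dots$, the scheduler sees the *slot state*. It consists of:

- a nonempty set of accessible GSs;
- at most $n_{\max}$ tasks, with sizes $S_n\le s_{\max}$;
- the cycles per bit $L_{n,m}\le l_{\max}$ of task $n$ on GS $m$;
- the transmission energies per bit $C_m\le c_{\max}$.

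Each task goes to an accessible GS $m$ and runs at a frequency $f\in[f_{\min},f_{\max}]$. Its latency is $S_nW_m(t)+S_nL_{n,m}/f$. It consumes energy $S_nC_m$ on the satellite and $\kappa_mS_nL_{n,m}f^2$ on the GS.

The vectors $W(t)$ are i.i.d. in $[w_{\min},w_{\max}]^M$, with unknown mean $w$. The value $W_m(t)$ is revealed when GS $m$ is used. There are also $H_m$ i.i.d. offline observations of $W_m$.

We take the slot states to be i.i.d. with an unknown law, as is standard in Lyapunov analysis. The states, the online latencies and the offline observations are independent.

We choose units with $n_{\max}s_{\max}=1$ and $w_{\max}-w_{\min}=1$. Every task must be sent, so subtracting $w_{\min}$ changes no regret, and we assume $W_m(t)\in[0,1]$. To restore units, multiply regret by $n_{\max}s_{\max}(w_{\max}-w_{\min})$.

### 3.2 Problem Formulation

Let $E_j(t)$ and $\gamma_j$ be the energy use and per-slot budget of node $j$, where $j=0$ is the satellite. As in Theorem 1 of [1], the budgets are strictly feasible: for some $\epsilon\in(0,1]$, a stationary randomized policy has mean energy at most $(1-\epsilon)\gamma_j$ at every node.

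Let $F^*$ be the least mean latency per slot of a stationary randomized policy that meets the budgets. Define the *regret* and the *overspending* by

$$R(T)=\mathbb E[\text{total latency in slots }0,\dots,T-1]-TF^*,$$

$$\mathrm{Ex}(T)=\max_{0\le j\le M}\Big(\sum_{t<T}\mathbb E[E_j(t)]/\gamma_j-T\Big)_+ .$$

The time-averaged regret is $R(T)/T$. The energy constraints of [1] say that $\mathrm{Ex}(T)=o(T)$.

## 4 Algorithm Design

### 4.1 Problem Reformulation

Fix $l_m>0$ and $\eta_m\in[0,1]$ such that $(1-\eta_m)l_m\le L_{n,m}\le l_m$. The choice $l_m=l_{\max}$, $\eta_m=1$ is always valid. Put

$$a_m=\sqrt{\frac{\kappa_ml_m^3}{\gamma_m}},\qquad \rho_m=\frac{\gamma_m}{\kappa_ml_mf_{\max}^2},\qquad b_m=\frac{\gamma_m}{\kappa_ml_mf_{\min}^2},\qquad b_0=1 .$$

The *load* of a scheduling decision is $z=(x,y)$. Here $x_m$ is the data sent to GS $m$, $y_m$ is its cycle count divided by $l_m$, and $y_0=E_0/\gamma_0$. Loads and their averages satisfy

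$$x\ge0,\qquad \sum_m x_m\le1,\qquad (1-\eta_m)x_m\le y_m\le x_m. \tag{1}$$

We describe a frequency $f$ by its *rate* $r=\gamma_m/(\kappa_ml_mf^2)\in[\rho_m,b_m]$. Processing work $y_m$ at rate $r$ takes time $a_my_m\sqrt r$ and uses energy $\gamma_my_m/r$. Define the convex functions

$$\varphi_m(u)=a_mu\sqrt{\max\{u,\rho_m\}},\qquad F(z)=\langle w,x\rangle+\sum_{m=1}^M\varphi_m(y_m),$$

$$g(z)=\max_{0\le j\le M}y_j/b_j-1,\qquad h(z)=\max\{g(z),0\}.$$

Let $\mathcal K$ be the set of mean loads of stationary randomized scheduling rules.

**Lemma 1.** The set $\mathcal K$ is convex and compact, and $F^*=\min\{F(z):z\in\mathcal K,\ g(z)\le0\}$. Some $z^\circ\in\mathcal K$ has $g(z^\circ)\le-\epsilon$.

The proof is in Appendix A. We fix a minimizer $z^*=(x^*,y^*)$.

### 4.2 Online Learning Procedure

Epoch $k=0,1,\dots$ lasts $\tau_k=2^k$ slots. Put

$$\ell_k=3\log(2M\tau_k),\qquad \beta_{k,m}(u)=\sqrt{\frac{\ell_k}{\ell_k+H_m+\tau_ku}} .$$

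At the start of the epoch, suppose GS $m$ has $n_m$ observations, offline and online, with mean $\bar w_m$. Set

$$\hat w_m=\min\Big\{1,\ \bar w_m+\sqrt{\ell_k/(2n_m)}\Big\}, \tag{2}$$

with $\hat w_m=1$ if $n_m=0$. This estimate is pessimistic. Exploration comes from a bonus in the objective below.

### 4.3 Online Control Procedure

Consider the $s$-th slot of the epoch. Let $Z_1,\dots,Z_s$ be the states seen in this epoch, *including the current one*. A fractional assignment gives each of their tasks a distribution over its accessible GSs. Let $\mathcal K_s$ be the set of resulting loads, averaged over the $s$ states. TRER solves

$$\underset{z\in\arg\min_{\mathcal K_s}h}{\text{minimize}}\quad\langle\hat w,x\rangle+\sum_m\varphi_m(y_m)-24\sum_m\int_0^{x_m}\beta_{k,m}(u)\,du. \tag{3}$$

**Algorithm 1 (TRER).** At the start of each epoch, compute (2). Then, in each slot of the epoch:

1. Find the optimal fractional assignment for (3) with least Euclidean norm. Call its average load $\hat z=(\hat x,\hat y)$.
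2. Send each current task to a GS drawn from its distribution.
3. Run GS $m$ at rate $r_m=\min\{b_m,\max\{\rho_m,\hat y_m\}\}$.

The constants $l_m$ cancel from all decisions, and $\eta_m$ is never used.

### 4.4 Computational Complexity of TRER

Each slot requires a linear program to find $\min h$, followed by convex optimization in at most $s\,n_{\max}M$ variables. This is substantially more than the $O(n_{\max}M)$ operations of TRDBL. Our analysis assumes exact solutions.

## 5 Performance Analysis

We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants. Put

$$A=1+\max_m\varphi_m(1),\qquad \sigma=\max\Big\{\frac{c_{\max}}{\gamma_0},\ \max_{m\ge1}\frac1{b_m}\Big\},$$

$$B=\frac{\sigma^2(1+\log(M+1))}2,\qquad \zeta=-g(z^*)\ge0 .$$

Every load has $y_j/b_j\in[0,\sigma]$. If $\sigma\le1/2$, neither the satellite budget nor the minimum frequency can bind. In that case $\zeta\ge1/2$, and we may take $\epsilon=1/2$.

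### 5.1 Energy Consumption Constraints

**Theorem 1.** Under the assumptions of Section 3, TRER satisfies

$$\mathrm{Ex}(T)\le(1+\log_2T)B/\epsilon\qquad\text{for all }T\ge1.$$

If $\sigma\le1$, every budget holds in expectation in every slot.

The proof is in Appendix B.

**Remark 1:** The usual tightening [4] removes the overspending when $\epsilon$ and $T$ are known. Let $v$ be the bound above, and suppose $\delta=8v/T\le\epsilon/2$. Use budgets $(1-\delta)\gamma_j$. This at most halves $\epsilon$ and doubles $\sigma$, so the expected energy is at most $(1-\delta)(T+8v)\gamma_j\le T\gamma_j$. Mixing in the strictly feasible policy with weight $\delta/\epsilon$ shows that $TF^*$ rises by at most $8v(1+l_{\max}/f_{\min})/\epsilon$.

### 5.2 Regret Bound

For $\lambda\ge1$, define the *learning term*

$$\Psi(T,\lambda)=T\max_{x\ge0,\ \sum_mx_m\le1}\ \sum_m\beta_m\min\Big\{x_m,\ \eta_mx_m+\rho_m+\frac{\beta_m\sqrt{x_m}}{a_m}\Big\}, \tag{4}$$

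where $\beta_m=\sqrt{\lambda/(\lambda+H_m+Tx_m)}$.

The factor $\beta_m$ is the estimation error at load $x_m$. The minimum is the amount of traffic that this error can misdirect. Its three summands come from task heterogeneity, the maximum frequency and curvature.

**Theorem 2.** Under the assumptions of Section 3, let $\ell=3\log(2MT)$. Define the *control term*

$$\Phi(T)=AM\ell^2+\frac A\epsilon\Big(\frac{B\ell}\epsilon+\min\Big\{\sqrt{BT},\frac{B\ell}\zeta\Big\}\Big)+\sum_ma_m\sqrt{\rho_m}\,\min\Big\{\sqrt{y_m^*T},\frac{y_m^*\ell^2}{|y_m^*-\rho_m|}\Big\},$$

where division by zero gives $+\infty$.

**(a)** For every $T\ge1$, TRER satisfies

$$R(T)\lesssim\Psi(T,\ell)+\Phi(T)\le\ell\,\Psi(T,1)+\Phi(T).$$

**(b)** If $\eta_m=0$ and $x_m^*>\rho_m$ for every $m$, then also

$$R(T)\lesssim\ell^2\sum_m\frac{T}{a_m(1-\rho_m/x_m^*)^2(H_m+Tx_m^*)}+\Phi(T).$$

The proof is in Appendix C.

**Remark 2-1:** Keep only the first entry of the minimum in (4). Concavity gives, on every network,

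$$\Psi(T,\ell)/T\le\sqrt{M\ell/(T+MH_{\min})}.$$

This is the unconstrained rate of [7], up to logarithms. The corresponding term in [1] is $2\sqrt{6n_{\max}M\log T/(T+H_{\min})}$. The second entry of the minimum gives the improvement beyond these rates.

**Remark 2-2:** On a fixed network, $\Phi(T)=O(\sqrt T)$. The control bound of TRDBL reaches this order only when its backlog bound is of order $\sqrt T$ or more. If $\zeta>0$ and $y_m^*\ne\rho_m$ for all $m$, then $\Phi(T)=O(\log^2T)$. In particular, a fixed network that satisfies (b) and has $\zeta>0$ has $R(T)=O(\log^2T)$, even without history.

### 5.3 Lower Bounds

Call the GSs *identical* if they share the parameters $l,a,\rho,b,\eta$. Their history sizes may differ.

**Theorem 3.** Fix $M\ge2$ identical GSs with $\sigma\le1/2$, any $H_1,\dots,H_M$, and any $T\ge1$. For every scheme, there are state and latency laws consistent with these parameters such that

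$$R(T)+a\,\mathrm{Ex}(T)\gtrsim\Psi(T,1).$$

This holds even if the scheme knows the state law.

**Corollary 1.** In the setting of Theorem 3, let $\eta=0$, $\rho\le T^{-1/2}$, and $H_m=H\le T$ for all $m$. Let $R^{\rm mm}$ be the minimax regret among schemes that always have $\mathrm{Ex}(T)=0$. Then

$$c\sqrt{\frac T{H+\sqrt T}}\ \le\ R^{\rm mm}\ \le\ C\log^2(2T)\sqrt{\frac T{H+\sqrt T}},$$

where $c,C>0$ depend only on $M$ and $a$. TRER attains the upper bound.

Both proofs are in Appendix D.

**Remark 3:** In [1], taking $H=\Theta(T)$ leaves the order of the bound unchanged. Its time-averaged learning term reaches $O(1/T)$ at $H=\Theta(T^2\log T)$. In Corollary 1, the whole time-averaged regret is $O(\log^2T/T)$ already at $H=T$.

The condition on $\rho$ requires $f_{\max}$ to grow at least like $T^{1/4}$. Some such condition is necessary. For fixed $\rho>0$ and $H$, Theorem 3 gives a worst case of order $\sqrt T$ as $T\to\infty$.

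The $\sqrt T$ part of the control term is also nearly unavoidable in general.

**Theorem 4.** For every $T\ge2$, there are two networks with $M=2$, $\epsilon=1/3$ and known latencies, differing only in their state laws, such that every scheme has, on one of them,

$$R(T)+\tfrac32\mathrm{Ex}(T)\ge\tfrac1{80}\sqrt{T/\log T}-\tfrac14 .$$

The proof is in Appendix E.

## 6 Conclusion

The cost of learning in this model depends on how much traffic an estimation error can move. Formula (4) quantifies this cost, and it is tight up to a logarithm in the setting of Theorem 3. Our energy guarantees hold in expectation, as do the constraints in [1]. We do not claim pathwise feasibility, virtual queue stability, or tightness of every part of $\Phi$. Attaining these rates at the per-slot cost of TRDBL remains open.

## Appendix A: Proof of Lemma 1

Measurable fractional scheduling rules form a convex, weak-* compact set. The mean load is linear and weak-* continuous on this set. Hence $\mathcal K$ is convex and compact.

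Take a feasible stationary policy with mean load $z$ and $y_m>0$. Let $r$ be its rate on GS $m$, distributed in proportion to work. The fraction of the budget that it uses is $y_m\mathbb E[1/r]\in[y_m/b_m,1]$. Thus $g(z)\le0$. For the strictly feasible policy, the same argument gives $g\le-\epsilon$.

By Jensen's inequality, the processing latency on GS $m$ is

$$a_my_m\mathbb E\sqrt r\ \ge\ a_my_m\max\{\sqrt{\rho_m},(\mathbb E[1/r])^{-1/2}\}\ \ge\ \varphi_m(y_m).$$

Conversely, if $z\in\mathcal K$ and $g(z)\le0$, the constant rates $\max\{\rho_m,y_m\}$ meet the budgets and give latency $F(z)$. ∎

## Appendix B: Proof of Theorem 1

Fix an epoch of length $\tau$, and write $\hat z_s$ for the solution in its $s$-th slot.

**Lemma 2.**

1. We have $\mathbb E\hat z_s\in\mathcal K$. The expected latency in slot $s$ is at most $\mathbb EF(\hat z_s)$.
2. The expected energy of node $j$ in slot $s$ is at most $\gamma_j(1+\mathbb Eh(\hat z_s))$.
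3. For $\lambda>0$, with probability at least $1-e^{-\lambda}$, GS $m$ is observed at least $\frac12\sum_{s\le\tau}\hat x_{s,m}-\lambda$ times in the epoch.

*Proof.* Let $\mathcal G_s$ be generated by the history before the epoch, the multiset $\{Z_1,\dots,Z_s\}$, and the states and random seeds of slots $s+1,\dots,\tau$.

The optimal assignments for (3) form a compact convex set, so the one of least norm is unique. Permuting the states therefore permutes their assignments. Hence $\hat z_s$ and the rates are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the state $Z_s$ is uniform on the multiset. The realized load $(X_s,Y_s)$ thus satisfies

$$\mathbb E[(X_s,Y_s)\mid\mathcal G_s]=\hat z_s. \tag{5}$$

Averaging the decision conditionally on $Z_s$ gives a stationary rule with mean load $\mathbb E\hat z_s$.

The current latency vector is independent of the decision, so the mean transmission latency is $\mathbb E\langle w,\hat x_s\rangle$. By (5), the conditional processing latency on GS $m$ is $a_m\hat y_{s,m}\sqrt{r_m}\le\varphi_m(\hat y_{s,m})$. Its conditional energy fraction is $\hat y_{s,m}/r_m\le1+h(\hat z_s)$. The satellite's fraction is $\hat y_{s,0}\le1+h(\hat z_s)$. This proves parts 1 and 2.

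Since $X_{s,m}\in[0,1]$, equation (5) gives

$$\mathbb E[e^{-X_{s,m}}\mid\mathcal G_s]\le1-(1-e^{-1})\hat x_{s,m}\le e^{-\hat x_{s,m}/2}.$$

The solutions and loads of slots $s+1,\dots,\tau$ are $\mathcal G_s$-measurable. Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots$ yields

$$\mathbb E\exp\sum_{s\le\tau}\big(\hat x_{s,m}/2-X_{s,m}\big)\le1.$$

The number of observations is at least $\sum_sX_{s,m}$, so Markov's inequality proves part 3. ∎

For $z\in\mathcal K$, fix a stationary rule with mean load $z$. Let $z[s]\in\mathcal K_s$ be its average fractional load on $Z_1,\dots,Z_s$. Put $\delta_s(z)=g(z[s])-g(z)$.

Hoeffding's inequality gives $\mathbb P(\delta_s(z)>u)\le\min\{1,(M+1)e^{-2su^2/\sigma^2}\}$. Bounding the sum over $s$ by an integral, and then integrating in $u$, we obtain

$$\sum_{s\le\tau}\mathbb P(\delta_s(z)>u)\le\min\Big\{\tau,\frac B{u^2}\Big\},\qquad \sum_{s\le\tau}\mathbb E(\delta_s(z)-u)_+\le\min\Big\{2\sqrt{B\tau},\frac Bu\Big\}. \tag{6}$$

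Since $\hat z_s$ minimizes $h$ over $\mathcal K_s$,

$$h(\hat z_s)\le h(z^\circ[s])\le(\delta_s(z^\circ)-\epsilon)_+. \tag{7}$$

By Lemma 2, (6) and (7), each full or partial epoch contributes at most $B/\epsilon$ to the overspending. At most $1+\log_2T$ epochs start within the first $T$ slots. If $\sigma\le1$, then $h$ vanishes on all loads. ∎

## Appendix C: Proof of Theorem 2

Sums over $k$ range over $0\le k\le\lfloor\log_2T\rfloor$. There are at most $\ell$ such epochs, and each has $\tau_k\le T$ and $\ell_k\le\ell$. We drop the indices $k,s$ when they are fixed.

### C.1 A Nonnegative Gap

Put $\Lambda=2(A+24)/\epsilon$ and $G=F+\Lambda h$. By (1) and convexity of the $\varphi_m$, we have $0\le F\le A$ on all loads.

Mixing $z\in\mathcal K$ with $z^\circ$, with weight $h(z)/(h(z)+\epsilon)$ on the latter, gives a feasible point. Hence $F^*\le F(z)+Ah(z)/\epsilon\le G(z)$ on $\mathcal K$.

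Define

$$\Delta_{k,s}=\mathbb EG(\hat z)-F^*,\qquad D_m(u)=\varphi_m(u)+\varphi_m(y_m^*)-2\varphi_m\Big(\frac{u+y_m^*}2\Big)\ge0.$$

Convexity of $h$ gives

$$G(\hat z)+G(z^*)-2G\Big(\frac{\hat z+z^*}2\Big)\ge\sum_mD_m(\hat y_m).$$

Jensen's inequality and $\mathbb E\hat z\in\mathcal K$ give $\mathbb EG((\hat z+z^*)/2)\ge F^*$. Therefore

$$\Delta_{k,s}\ge\mathbb E\sum_mD_m(\hat y_m)\ge0. \tag{8}$$

By Lemma 2 and (8), we may complete the last epoch and write $R(T)\le\sum_k\sum_{s\le\tau_k}\Delta_{k,s}$.

### C.2 One Slot

The bonus in (3) is differentiable. By first-order optimality, $\hat z$ also minimizes

$$\tilde F(z)=\langle\hat w,x\rangle+\sum_m\varphi_m(y_m)-24\sum_m\beta_{k,m}(\hat x_m)x_m$$

over the same convex set. On loads, $\tilde F$ takes values in $[-24,A]$.

Suppose $\delta_s(z^\circ)\le\epsilon/2$. Then $g(z^\circ[s])\le-\epsilon/2$. Mixing $z^*[s]$ with a weight at most $2h(z^*[s])/\epsilon$ on $z^\circ[s]$ gives a point with $h=0$. Using the range of $\tilde F$ in the remaining case, we obtain

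$$\tilde F(\hat z)\le\tilde F(z^*[s])+\Lambda h(z^*[s])+(A+24)\mathbf 1\{\delta_s(z^\circ)>\epsilon/2\}.$$

Let $\xi=\hat w-w$. It is fixed before the epoch, so $\mathbb E\langle\xi,x^*[s]\rangle=\mathbb E\langle\xi,x^*\rangle$. Together with (7), this gives

$$\Delta_{k,s}\le\mathbb E\langle\xi,x^*-\hat x\rangle+24\,\mathbb E\sum_m\beta_{k,m}(\hat x_m)(\hat x_m-x_m^*[s])+J_s, \tag{9}$$

where

$$J_s=\mathbb EF(z^*[s])-F^*+\Lambda\,\mathbb E\big[h(z^*[s])+h(z^\circ[s])\big]+(A+24)\,\mathbb P(\delta_s(z^\circ)>\epsilon/2).$$

### C.3 Under-Exploration Cancels Across Epochs

Define

$$U_{k,s}=\sum_m\beta_{k,m}(\hat x_m)\,x_m^*\,\mathbf 1\{\hat x_m<x_m^*/4\}.$$

This quantity enters the bonus term with a negative sign. It then pays for the estimation error in the next epoch.

*The bonus term.* Let $d_m=|x_m^*[s]-x_m^*|$ and $\nu_m=2\beta_{k,m}(x_m^*)d_m+(d_m-x_m^*/4)_+$.

If $\hat x_m\ge x_m^*/4$, then $\beta_{k,m}(\hat x_m)\le2\beta_{k,m}(x_m^*)$. Otherwise, $\hat x_m-x_m^*[s]\le-x_m^*/2+(d_m-x_m^*/4)_+$. Since $\beta_{k,m}\le1$, these two cases give

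$$\sum_m\beta_{k,m}(\hat x_m)(\hat x_m-x_m^*[s])\le\sum_m\beta_{k,m}(\hat x_m)(\hat x_m-x_m^*)_+-\frac{U_{k,s}}2+\sum_m\nu_m. \tag{10}$$

We have $\mathbb Ed_m^2\le x_m^*/s$, and $(d-u)_+\le d^2/(4u)$ for $u>0$. Hence

$$\mathbb E\nu_m\le2\sqrt{\ell_k/(\tau_ks)}+1/s. \tag{11}$$

*The estimation term.* For $k\ge1$, let $\bar x_m$ be the average of $\hat x_m$ over epoch $k-1$. Consider the event that, for all $m$,

$$0\le\xi_m\le\min\{1,\sqrt{2\ell_k/n_m}\},\qquad n_m\ge H_m+\tau_k\bar x_m/4-\ell_k.$$

The successive observations of a GS are i.i.d., and $n_m$ has at most $\tau_k$ possible values. By Hoeffding's inequality and Lemma 2, the event fails with probability at most $(2M\tau_k+M)e^{-\ell_k}\le\tau_k^{-2}$.

On this event,

$$\xi_m^2\le\frac{4\ell_k}{2\ell_k+n_m}\le16\beta_{k,m}(\bar x_m)^2.$$

The function $\beta_{k,m}$ is convex. Since $\ell_k\le2\ell_{k-1}$, it also satisfies

$$\beta_{k,m}(u)\le2\beta_{k,m}(x_m^*)+\sqrt2\,\beta_{k-1,m}(u)\mathbf 1\{u<x_m^*/4\}.$$

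Apply Jensen's inequality over epoch $k-1$. Then use $\xi_m\ge0$ and $(x_m^*-\hat x_m)_+\le x_m^*$. This gives

$$\langle\xi,x^*-\hat x\rangle\le8\sum_m\beta_{k,m}(x_m^*)(x_m^*-\hat x_m)_++\frac6{\tau_{k-1}}\sum_{s'\le\tau_{k-1}}U_{k-1,s'}. \tag{12}$$

Off the event, the left side is at most $2$. For $k=0$ we simply use this bound of $2$, which equals $2\tau_0^{-2}$.

*Summation.* With $v_m=\max\{x_m,x_m^*\}$, let

$$\psi_k=\sup_{z\text{ satisfying (1)}}\ \sum_m\Big[24\beta_{k,m}(v_m)|x_m-x_m^*|-\tfrac12D_m(y_m)\Big]. \tag{13}$$

Insert (10) and (12) into (9), use (8), and sum over $s$. With $U_k=\mathbb E\sum_sU_{k,s}$ and $U_{-1}=0$, we get

$$\frac12\sum_s\Delta_{k,s}\le\tau_k\psi_k+12U_{k-1}-12U_k+\sum_s\Big(J_s+24\sum_m\mathbb E\nu_m\Big)+\frac2{\tau_k}.$$

The $U_k$ are nonnegative and telescope. By (11),

$$R(T)\lesssim\sum_k\tau_k\psi_k+\sum_k\sum_{s\le\tau_k}J_s+M\ell^2. \tag{14}$$

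### C.4 The Learning Term

We drop the index $m$. As a measure, $\varphi''$ has density $3a/(4\sqrt u)$ above $\rho$ and an atom of mass $a\sqrt\rho/2$ at $\rho$.

Let $d=|y-y^*|$. Then $D(y)$ is the integral against $\varphi''$ of the tent of height $d/2$ between $y$ and $y^*$. If $d>2\rho$, the upper half of this interval lies in $(\rho,v]$. Hence

$$D(y)\ge\frac{3ad^2}{32\sqrt v}.$$

By (1), $|x-x^*|\le\min\{v,\ d+\eta v\}$. Also, writing $\beta=\beta_k(v)$,

$$24\beta d-\frac{3ad^2}{64\sqrt v}\le\frac{3072\,\beta^2\sqrt v}a.$$

Whether $d\le2\rho$ or $d>2\rho$, the summand in (13) is therefore at most $3072\,p(v)$, where

$$p(v)=\beta_k(v)\min\{v,\ \eta v+\rho+\beta_k(v)\sqrt v/a\}.$$

The ratio $p(v)/v$ is nonincreasing, so $p(v)\le2p(v/2)$. Since $\sum_mv_m/2\le1$, we conclude that $\tau_k\psi_k\lesssim\Psi(\tau_k,\ell_k)$.

Next, for $\chi\ge1$, replace $(\tau,x)$ by $(\chi\tau,x/\sqrt\chi)$ in (4). Each $\beta_m$ shrinks by a factor of at most $\chi^{1/4}$, and each minimum by a factor of at most $\chi^{1/2}$. Thus $\Psi(\chi\tau,\lambda)\ge\chi^{1/4}\Psi(\tau,\lambda)$. As $\Psi$ is nondecreasing in $\lambda$,

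$$\sum_k\tau_k\psi_k\lesssim\sum_k(\tau_k/T)^{1/4}\,\Psi(T,\ell)\lesssim\Psi(T,\ell).$$

Finally, $\lambda/(\lambda+u)\le\lambda/(1+u)$ gives $\Psi(T,\ell)\le\ell\,\Psi(T,1)$.

For part (b), we have $y=x$. Put $q=1-\rho/x^*$. The top piece of length $qd/2$ of the interval between $x$ and $x^*$ lies above $\rho$. Hence $D\ge3aq^2d^2/(32\sqrt v)$. The summand in (13) is then at most $3072\,\beta_k(x^*)^2/(aq^2)$. Use $\tau_k\beta_k(x^*)^2\le\ell T/(H+Tx^*)$ and sum over at most $\ell$ epochs to obtain the first term in (b).

### C.5 The Control Term

If $y^*=0$, then $y^*[s]=0$ almost surely. Otherwise let $d=|y^*[s]-y^*|$, so that $\mathbb Ed^2\le y^*/s$.

Consider the remainder of $\varphi(y^*[s])$ above a tangent at $y^*$. The density of $\varphi''$ contributes at most the corresponding remainder for $au^{3/2}$. That remainder is

$$\tfrac a2(\sqrt u-\sqrt{y^*})^2(2\sqrt u+\sqrt{y^*})\le\frac{a(u-y^*)^2}{2\sqrt{y^*}}.$$

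The atom contributes at most $\frac12a\sqrt\rho\,(d-|y^*-\rho|)_+$. The tangent term has mean zero, so

$$\mathbb E\varphi(y^*[s])-\varphi(y^*)\le\frac a{2s}+\frac{a\sqrt\rho}2\min\Big\{\sqrt{\frac{y^*}s},\ \frac{y^*}{4s|y^*-\rho|}\Big\}.$$

We have $a\le A$, $\sum_{k,s}1/s\le\ell^2$ and $\sum_{k,s}s^{-1/2}\lesssim\sqrt T$. Summing gives the first and last terms of $\Phi$.

The remaining parts of $J_s$ give the middle term. This follows from (6), (7), the identity $h(z^*[s])=(\delta_s(z^*)-\zeta)_+$, and $\Lambda\le50A/\epsilon$. Substitution into (14) proves both parts. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

### D.1 Pairs and Prices

Let $x$ attain $\Psi(T,1)$. Select the $\lfloor M/2\rfloor$ GSs with the largest summands in (4). They carry at least a third of the sum. Discard those with $x_m=0$, and give each of the rest its own unselected partner.

For a selected GS $m$, put

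$$q=x_m/2,\qquad\theta=\tfrac18(1+H_m+Tx_m)^{-1/2}.$$

Its pair will be the accessible set with probability at most $2q$. In such a slot, one unit of data arrives, with $L=vl$ on both GSs for some $v\in[1-\eta,1]$. Slots assigned to no pair have no tasks.

The partner has latency $1/2$. GS $m$ has independent Bernoulli latencies with mean $1/2\pm\theta'$, where $\theta'\le\theta$. The sign determines which GS is *better*. The state law will not depend on the signs.

Under each sign, we give GS $i$ a multiplier $\mu_i=au_i^3/2$, with $\sum_iu_i^2\le1$. The *price* of processing a unit of data on GS $i$ at rate $r=u^2$ is

$$w_i+v\Big(au+\frac{\mu_i}{u^2}\Big)=w_i+\frac32vau_i+va\,\frac{(u-u_i)^2(2u+u_i)}{2u^2}. \tag{15}$$

The *gap* of a decision is its price minus the least available price. For several tasks, gaps are weighted by size.

In each construction below, a feasible stationary policy has zero gap and exhausts every budget with $\mu_i>0$. Its mean latency is the mean least price minus $\sum_i\mu_i$, and this is at least $F^*$. Since $\sum_i\mu_i\le a$, every scheme satisfies

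$$R(T)+a\,\mathrm{Ex}(T)\ge\mathbb E[\text{sum of gaps}]. \tag{16}$$

### D.2 Three Constructions

Define the *separation* of a pair as its probability times the least possible sum of one decision's gaps under the two signs.

**(i) Maximum frequency.** Use probability $\min\{q,\rho\}$, $v=1$, $\theta'=\theta$ and zero multipliers. The stationary policy uses the better GS at rate $\rho$. Either GS is worse under one sign, so the separation is at least $\theta\min\{q,\rho\}$.

**(ii) Weak curvature.** Suppose $q\ge4\rho$ and $\theta\ge3a\sqrt q$. Use probability $q$, $v=1$ and $\theta'=\theta$. Set $u_i=\sqrt q$ on the better GS and $u_i=0$ on the other. The stationary policy uses the better GS at rate $q\in[\rho,b]$.

By (15), the worse GS has gap at least $\theta-\frac32a\sqrt q\ge\theta/2$. The separation is at least $\theta q/2$.

**(iii) Strong curvature.** Suppose $q\ge4\rho$ and $\theta<3a\sqrt q$. Put $\theta'=\theta/8$. Choose $u_+>u_->0$ with

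$$u_+^2+u_-^2=q,\qquad\tfrac32a(u_+-u_-)=(1+\eta/4)\theta'.$$

The required difference is at most $\frac5{16}\sqrt q<\frac{\sqrt3-1}2\sqrt q$. A solution therefore exists, and it has $u_-^2\ge q/4\ge\rho$. Assign $u_+$ to the better GS and $u_-$ to the worse one.

Heavy data, with $v=1$, arrive with probability $u_-^2$. Light data, with $v=1-\eta/2$, arrive with probability $u_+^2/(1-\eta/2)$. The total probability lies in $[q,2q]$.

The stationary policy sends heavy data to the worse GS at rate $u_-^2$, and light data to the better GS at rate $u_+^2$. When $\eta=0$, it randomizes in these proportions. Both budgets are exhausted.

By (15), the least price at the other GS is higher by $\eta\theta'/4$ for heavy data and by $(\eta/4+\eta^2/8)\theta'$ for light data. Thus the policy has zero gap. Moreover, any choice of GS incurs at least $\eta\theta'/4$ under one of the signs.

The chosen GS also has $u_i=u_+$ under one sign and $u_i=u_-$ under the other. The last terms of (15) therefore sum to at least

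$$va\,\frac{(u-u_+)^2+(u-u_-)^2}u\ \ge\ 2va\big(\sqrt{2q}-u_+-u_-\big)\ \ge\ \frac{va(u_+-u_-)^2}{\sqrt{2q}}.$$

Here we used $2u+q/u\ge2\sqrt{2q}$ and $2q-(u_++u_-)^2=(u_+-u_-)^2$. Since $v\ge1/2$ and $u_+-u_-\ge\theta/(12a)$, the separation is $\gtrsim\eta\theta q+\theta^2\sqrt q/a$.

For each pair, choose the best applicable construction. If $q<4\rho$, construction (i) gives at least $\theta q/4$. In all cases, the separation is

$$\gtrsim\theta\min\{q,\ \eta q+\rho+\theta\sqrt q/a\}.$$

This is at least a constant times the $m$-th summand in (4).

### D.3 Testing

Fix all signs except that of GS $m$. The scheme sees $H_m$ offline observations of this GS and, in expectation, at most $Tx_m$ online ones. Each contributes at most $16\theta^2$ to the Kullback–Leibler divergence between the two signs. The total divergence is at most $1/4$. By Pinsker's inequality, the two laws of the past have total variation distance at most $1/2$.

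The current state is independent of the past. Given that state, the two laws of the decision therefore overlap in mass at least $1/2$. In each slot, the pair's expected gap, averaged over its sign, is at least a quarter of its separation.

Average over independent uniform signs and sum over pairs and slots. By (16), some sign vector satisfies Theorem 3. ∎

### D.4 Proof of Corollary 1

Let $n=H+\sqrt T\in[\sqrt T,2T]$. Constants here may depend on $M$ and $a$.

For the lower bound, take $x_1=n/(2T)$ in (4). Then $\beta_1^2$ is of order $1/n$. Hence $\Psi(T,1)$ is at least of order $\min\{\sqrt n,\sqrt{T/n}\}=\sqrt{T/n}$. Apply Theorem 3.

For the upper bound, $T$ times a summand of (4) with $\lambda=1$ is at most

$$T\beta\min\{x,\rho\}+\min\{T\beta x,\ T\beta^2\sqrt x/a\}.$$

The first term is at most $T\rho/\sqrt{1+H+T\rho}\le\sqrt{T/n}$.

The entries of the second minimum are at most $\sqrt{Tx}$ and $1/(a\sqrt x)$. Taking their geometric mean bounds that minimum by $T^{1/4}/\sqrt a$. It is also at most $\sqrt{T/(1+H)}/(2a)$, because $1+H+Tx\ge2\sqrt{(1+H)Tx}$. Thus $\Psi(T,1)=O(\sqrt{T/n})$.

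We have $A=1+a$ and $\epsilon,\zeta\ge1/2$. Each summand in the last term of $\Phi$ is at most $a\rho\sqrt{2T}\le\sqrt2a$ if $y_m^*\le2\rho$, and at most $2a\ell^2$ otherwise. Hence $\Phi(T)=O(\ell^2)$. Theorems 1 and 2 finish the proof. ∎

## Appendix E: Proof of Theorem 4

Let $W_1=0$, $W_2=1$, $L=0$ and $\gamma_0=3/2$. In every slot, both GSs are accessible and one unit of data arrives. Put $\delta=1/(10\sqrt{T\log T})$.

Let $C_2=1$. Let $C_1=2$ with probability $1/2\pm\delta$, and $C_1=3$ otherwise. Always using GS 2 shows that $\epsilon=1/3$ is valid.

Let $n_2^\pm$ and $n_3^\pm$ be the expected amounts of data sent to GS 1 at costs 2 and 3 under the two signs. The expected latency is $T-n_2^\pm-n_3^\pm$. The expected satellite energy is $T+n_2^\pm+2n_3^\pm$. Let $P$ be the larger of the two values of $R(T)+\frac32\mathrm{Ex}(T)$.

Under the plus sign, sending mass $1/2$ at cost 2 is feasible. Hence $F^*\le1/2$, and $P\ge n_3^+\ge0$.

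Under the minus sign, sending mass $1/2-\delta$ at cost 2 and mass $\delta/2$ at cost 3 is feasible. Hence $F^*\le(1+\delta)/2$. Since $n_2^-\le(1/2-\delta)T$, we get $P\ge\delta T/2-n_3^-$.

Let $N$ count the slots with $C_1=2$. The log-likelihood ratio of minus to plus is

$$(T-2N)\log\frac{1+2\delta}{1-2\delta}.$$

The logarithm is at most $5\delta$. Under the minus sign, Hoeffding's inequality gives $T-2N\le2\delta T+\sqrt{2T\log T}$ with probability at least $1-1/T$. On this event the log-likelihood ratio is at most $0.1/\log T+1/\sqrt2<1$.

It follows that $n_3^-\le e\,n_3^++1$. Therefore $4P\ge(1+e)P\ge\delta T/2-1$, which is the claim. ∎
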